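\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\title{An Inscribed-Ellipsoid Algorithm for Oracle-based Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study robust optimization with uncertain costs when the feasible region is available only through a linear minimization oracle. Besan\c{c}on and Kurtz reach accuracy $\eps$ with $4D^2M^2/\eps^2$ oracle calls, where $D$ and $M$ are the diameters of the feasible region and of the uncertainty set. We give a deterministic method that uses the same oracles $\lceil 8\Lambda\rceil$ times, where $\Lambda$ is an explicit sum of logarithms defined for every convex uncertainty set and $8\Lambda\le 4D^2M^2/\eps^2$. For each individual budgeted set, ellipsoid, or other set given by a fixed number of separable convex budget constraints, the bound is optimal in every dimension and at every accuracy, up to a constant factor and an additive logarithm. This holds even against randomized algorithms. For arbitrary down-monotone sets at most one further logarithmic factor is lost. We also show that the best leading constant in a deterministic bound depending only on the diameters is $1/4$.
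\end{abstract}

\section{Introduction}
Robust optimization protects a decision against all parameter values in a prescribed set. If only the costs are uncertain, the problem reads
\begin{equation}\label{eq:RO}\tag{RO}
f^*:=\min_{x\in\X} f(x),\qquad f(x):=\max_{c\in\U}c^\top x,
\end{equation}
with a compact convex feasible region $\X\subset\R^n$ and a compact convex uncertainty set $\U\subset\R^n$. We access $\X$ only through a \emph{linear minimization oracle} (LMO), which returns a minimizer of $c^\top x$ over $\X$. This model is natural when $\X$ is the convex hull of a combinatorial set. That case arises in branch-and-bound methods for one- and two-stage robust problems \cite{bettiol,kaemmerling} and in min-max-min robust optimization \cite{buchheim}.

The main theorem of Besan\c{c}on and Kurtz \cite[Theorem 1]{BK} solves \eqref{eq:RO} to accuracy $\eps$ in
\begin{equation}\label{eq:BK}
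\frac{4D^2M^2}{\eps^2}=4\max_{c,c'\in\U}\sum_{i=1}^n\Big(\frac{D(c_i-c_i')}{\eps}\Big)^2
\end{equation}
iterations, each with one LMO call and one projection onto $\U$. Roughly speaking, we show that every summand $t^2$ in \eqref{eq:BK} can be replaced by $\log(1+t^2)$, and that the resulting expression is the true complexity for the following uncertainty sets.

\paragraph*{Budgeted Uncertainty.}
Given nominal costs $c^0$, deviations $d\in\R^n_{>0}$ and a budget $\Gamma>0$, this is the set \cite{bertsimas}
\begin{equation}\label{eq:budget}
\U=\Big\{c^0+(\xi_id_i)_{i=1}^n:\ \xi\in[0,1]^n,\ \sum_i\xi_i\le\Gamma\Big\}.
\end{equation}
The deviations may differ by orders of magnitude, and the complexity turns out to depend on their whole profile.

\paragraph*{Separable Uncertainty.}
More generally, consider compact sets of the form
\begin{equation}\label{eq:separable}
\U=\Big\{c:\ \sum_{i=1}^n\varphi_{ji}(c_i-c_i^0)\le1,\ j=1,\dots,s\Big\},
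\end{equation}
where the $\varphi_{ji}:\R\to[0,\infty]$ are convex and vanish at $0$. The case $s=1$ contains \eqref{eq:budget}, boxes, weighted $\ell_p$-balls and their intersections with boxes. Since \eqref{eq:RO} is invariant under rotations, it also covers every ellipsoid. Larger values of $s$ allow several knapsack constraints, as in \cite{poss}.

\medskip
We prove the following results.
\begin{itemize}
\item For every $\U$, Problem \eqref{eq:RO} can be solved with $\lceil8\Lambda\rceil$ LMO calls and projections, with $\Lambda$ defined in \eqref{eq:Lambda} (Theorem~\ref{thm:main}). For a suitable reference scenario, $8\Lambda$ never exceeds \eqref{eq:BK}.
\item For budgeted uncertainty this is at most $\lceil16\Gamma D\|d\|_\infty/\eps\rceil$ in every dimension. It is smaller for unequal deviations, for instance $O(1+\sqrt{\Gamma D/\eps})$ if $d_i=1/i$ (Corollary~\ref{cor:explicit}).
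\item For each set \eqref{eq:separable}, no algorithm can do better by more than an absolute factor and an additive $O(s+\log(2+DM/\eps))$. For each down-monotone set, the same holds without $s$ up to a factor logarithmic in the bound itself (Theorem~\ref{thm:opt}).
\item If only $D$ and $M$ may enter the bound, the deterministic complexity is $(\frac14+o(1))D^2M^2/\eps^2$ (Proposition~\ref{prop:constant}).
\end{itemize}
These results concern the number of oracle calls. An iteration of our main algorithm also solves an explicit convex program, so it needs more arithmetic than a Frank-Wolfe step.

\subsection{Preliminaries}
\subsubsection{Notation and Definitions}
The norm $\|\cdot\|$ is Euclidean, logarithms are natural, and $\Pi_\U$ is the projection onto $\U$. The letter $C$ denotes absolute constants. We are given a point $x_0\in\X$ and an upper bound $D>0$ on the diameter of $\X$, and we write $D_{\max}:=\max_{x\in\X}\|x\|$. The diameter of $\U$ is $M>0$. The center of the smallest ball containing $\U$, called its circumcenter, belongs to $\U$. By Jung's theorem, this ball has radius at most $M/\sqrt2$.

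Fix a reference scenario $c^0\in\U$ and put
\[
\gamma:=\frac\eps D,\qquad V:=\frac{\U-c^0}{\gamma},\qquad
h(t):=\begin{cases}t^2&|t|\le1,\\2|t|-1&|t|>1.\end{cases}
\]
The Huber function $h$ is convex. It satisfies $h(t)\le\min\{t^2,2|t|\}$ and $h(Nt)\le N^2h(t)$ for $N\ge1$. Our two complexity measures are
\begin{equation}\label{eq:Lambda}
\Lambda:=\max_{z\in Z}\sum_{i=1}^n\log(1+z_i),\qquad
H:=\max_{u\in V}\sum_{i=1}^n\psi(u_i),
\end{equation}
where $Z:=\conv\{(h(u_i))_{i=1}^n:u\in V\}$ and $\psi(t):=\log(1+h(t))$. They differ only by the convex hull in the definition of $Z$, so $0<H\le\Lambda$. Note that $\psi(t)\le\log(1+t^2)\le2\psi(t)$.

\subsubsection{Inscribed-Ellipsoid Algorithms}
The method of Tarasov, Khachiyan and Erlikh \cite{TKE} maintains a polytope and cuts it through the center of its largest inscribed ellipsoid. Each cut reduces the volume of that ellipsoid by a constant factor; see also \cite{khachiyan}. The reason is that the convex hull of two well-separated ellipsoids contains an ellipsoid whose volume exceeds the geometric mean of their volumes. We use this argument in Lemma~\ref{lem:progress}. Our addition is a weighted Huber penalty, which replaces the initial polytope and is compatible with the argument (Lemma~\ref{lem:scalar}).

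\subsubsection{Oracle-based Robust Optimization}
Ben-Tal, Hazan, Koren and Mannor \cite{BHKM} obtain $O(\eps^{-2})$ calls through online learning. Besan\c{c}on and Kurtz \cite{BK} obtain \eqref{eq:BK} by applying Frank-Wolfe to a smoothed objective. Lan \cite{lan} shows that the order $\eps^{-2}$ is unavoidable for LMO-based methods on worst-case instances of high dimension.

An LMO call yields a supergradient of the dual objective $c\mapsto\min_{x\in\X}c^\top x$. Any first-order method can therefore be run on $\U$, and a primal solution can be recovered if the method supplies an accuracy certificate \cite{NOR,CJN}. Cutting-plane methods \cite{LSW} give bounds that are logarithmic in $1/\eps$ but at least linear in $n$. Halbey, Welzel and Pokutta \cite{HWP} prove logarithmic bounds when the primal objective is also a black box.

Two recent lines of work on first-order methods are closest to ours. Obozov and Gasnikov \cite{OG} attain the optimal complexity on a Euclidean ball in all dimensions, using a volumetric cutting-plane method with a quadratic penalty. Their guarantee concerns the best query point, and they leave open whether their certificate is equally accurate. Bullins, Guzm\'an, Mart\'inez-Rubio and Molina \cite{BGMM} show that the shape of the domain can improve the exponent of $1/\eps$ in high dimension, in particular to $\widetilde O(1/\eps)$ on the $\ell_1$-ball. They bound the rate on general domains through the sequential fat-shattering dimension, with an exponential-time method, and determine it up to logarithmic factors for examples including $\ell_p$-balls and Sobolev balls. A polynomial-time method for $\ell_p$-balls is given in \cite{MG}. For \eqref{eq:RO}, Theorem~\ref{thm:main} contains both the Euclidean rate and the $\ell_1$ rate as special cases, the latter without logarithms, and it returns a primal solution. Table~\ref{tab:overview} collects these bounds.

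\begin{table}[ht]
\centering\small
\begin{tabular}{ll|lll}
Method & References & $\U$ & Solution & \# LMO calls\\\hline
Smoothed Frank-Wolfe & \cite{BK} & convex & primal & $4D^2M^2/\eps^2$\\
Regularized volumetric cuts & \cite{OG} & Euclidean ball & dual & $O\big(1+n\log(1+\frac{D_{\max}^2M^2}{n\eps^2})\big)$\\
Nondual first-order methods & \cite{BGMM,MG} & $\ell_1$-ball of radius $R$ & dual & $\widetilde O(D_{\max}R/\eps)$\\\hline
Penalized inscribed ellipsoids & this work & convex & primal & $\lceil8\Lambda\rceil$\\
Lower bound & this work & each set \eqref{eq:separable} & primal & $\Lambda/C-C\big(s+\log(2+\frac{DM}\eps)\big)$
\end{tabular}
\caption{Oracle bounds for \eqref{eq:RO}. The rows marked ``dual'' are first-order results applied to the dual problem.}
\label{tab:overview}
\end{table}

\section{Oracle Algorithms for Robust Optimization via Penalized Ellipsoids}
We first define a penalized volume for ellipsoids in the space of costs. We then show that every oracle call changes its optimal value by a constant.

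\subsection{Penalized Ellipsoids}
An ellipsoid is described by its center $m\in\R^n$ and a matrix $\Sigma\succ0$. Its half-width in direction $g$ is $\|g\|_\Sigma:=\sqrt{g^\top\Sigma g}$. For $a\in\R$ and $\sigma>0$ let
\[
\omega(a,\sigma):=\min_{\tau\ge\sigma}\Big(\tau+\frac{a^2}\tau\Big)=\sigma\big(1+h(a/\sigma)\big).
\]
By the first expression, $\omega$ is nondecreasing in $\sigma$. By the second, it is the perspective of a convex function and hence jointly convex. Let $z^*$ attain $\Lambda$ in \eqref{eq:Lambda}, set $w_i:=1/(1+z_i^*)$, and define
\[
\Phi(m,\Sigma):=\sum_{i=1}^n\Big[\frac{w_i}\gamma\,\omega\big(m_i-c_i^0,\sqrt{\Sigma_{ii}}\big)-1-\log w_i\Big]-\frac12\log\det\frac{\Sigma}{\gamma^2}.
\]
With $y_i:=w_i\sqrt{\Sigma_{ii}}/\gamma$, Hadamard's inequality and $\omega(a,\sigma)\ge\sigma$ give $\Phi\ge\sum_i(y_i-1-\log y_i)\ge0$. The value $0$ is attained at $m=c^0$ and $\Sigma=\gamma^2\diag(w)^{-2}$.

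The optimality of $z^*$ gives $\sum_iw_i(z_i-z_i^*)\le0$ for all $z\in Z$. Hence every $c=c^0+\gamma u\in\U$ satisfies
\begin{equation}\label{eq:ball}
\Phi(c,\gamma^2I)=\sum_i\big[w_i(1+h(u_i))-1-\log w_i\big]\le\sum_i\big[w_i(1+z_i^*)-1-\log w_i\big]=\Lambda .
\end{equation}
In other words, $\U$ is contained in the compact convex set $\widehat\U:=\{c\in\R^n:\Phi(c,\gamma^2I)\le\Lambda\}$.

Algorithm~\ref{alg} generates cuts with normals $g_j$ through points $m_j$. The ellipsoids that respect the first $t-1$ cuts, and their best penalized volume, are
\[
\mathcal E_t:=\big\{(m,\Sigma):\ g_j^\top(m-m_j)\ge\|g_j\|_\Sigma\ \text{ for all }j<t\big\},\qquad
\Phi_t:=\inf_{\mathcal E_t}\Phi\in[0,\infty].
\]
We also write $\ell_t(c):=g_t^\top(c-m_t)-\gamma\|g_t\|$.

\begin{algorithm}[ht]
\KwData{LMO for $\X$, projection oracle for $\U$, $x_0\in\X$, $D$, $\eps$, $c^0$, $w$, $\Lambda$}
$\eta\gets\eps/D^2$\;
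\For{$t=1,\dots,\lceil8\Lambda\rceil$}{
\lIf{$\Phi_t>\Lambda$}{leave the loop}
find $(m_t,\Sigma_t)\in\mathcal E_t$ with $\Phi(m_t,\Sigma_t)\le\Phi_t+10^{-3}$\;
$c_t\gets\Pi_\U(m_t+\eta x_0)$\hfill(one projection)\;
$v_t\in\argmin_{v\in\X}c_t^\top v$\hfill(one LMO call)\;
$g_t\gets v_t-x_0+(c_t-m_t)/\eta$\;
\lIf{$g_t=0$}{\Return $v_t$}
}
find $\alpha\ge0$ with $\sum_t\alpha_t=1$ and $\sum_t\alpha_t\ell_t(c)\le0$ for all $c\in\widehat\U$\;
\Return $\sum_t\alpha_tv_t$
\caption{Penalized inscribed-ellipsoid method}\label{alg}
\end{algorithm}

The scenario $c_t$ is the gradient at $x_0$ of the smoothed objective of \cite{BK}, taken with smoothing parameter $1/\eta$ and smoothing center $m_t$. Thus we keep the primal point fixed and move the smoothing center. Adding the projection residual to the cut resembles the treatment of constraints in \cite{CO}, and $\alpha$ is an accuracy certificate in the spirit of \cite{NOR,CJN}.

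\subsection{Oracle Complexity via Inscribed Ellipsoids}
\begin{theorem}\label{thm:main}
Let $\eps>0$ and $c^0\in\U$. Algorithm~\ref{alg} returns a point $x\in\X$ with
\[
f(x)-f^*\le\eps
\]
after at most $\lceil8\Lambda\rceil$ LMO calls, all with cost vectors in $\U$, and equally many projections onto $\U$.
\end{theorem}

The proof uses three lemmas. The first relates the cuts to the robust objective.

\begin{lemma}\label{lem:cut}
In every iteration, $c^\top v_t\le f^*+\eps+\ell_t(c)$ for all $c\in\U$.
\end{lemma}
\begin{proof}
The projection inequality $(m_t+\eta x_0-c_t)^\top(c-c_t)\le0$ says that $(v_t-g_t)^\top(c-c_t)\le0$. Therefore
\[
c^\top v_t\le c_t^\top v_t+g_t^\top(c-m_t)-g_t^\top(c_t-m_t).
\]
We have $c_t^\top v_t\le f^*$, because $c_t\in\U$ and $v_t$ minimizes $c_t^\top v$ over $\X$. Since $c_t-m_t=\eta(g_t-(v_t-x_0))$,
\[
g_t^\top(c_t-m_t)\ge\eta\|g_t\|^2-\eta D\|g_t\|\ge\gamma\|g_t\|-\eps .
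\]
The last step uses $\eta D=\gamma$ and $\eta\|g_t\|^2+\eps\ge2\gamma\|g_t\|$.
\end{proof}

The second lemma allows us to stretch an ellipsoid along the segment between two centers without increasing the average penalty.

\begin{lemma}\label{lem:scalar}
For $a,a'\in\R$ and $\sigma,\sigma'>0$,
\[
\omega\bigg(\frac{a+a'}2,\ \sqrt{\sigma\sigma'+\Big(\frac{a-a'}2\Big)^2}\bigg)\le\frac{\omega(a,\sigma)+\omega(a',\sigma')}2 .
\]
\end{lemma}
\begin{proof}
Replacing $\sigma$ by $\max\{\sigma,|a|\}$ preserves the right side and does not decrease the left side. So assume $\sigma\ge|a|$, and likewise $\sigma'\ge|a'|$. The nonnegative numbers $p:=(\sigma+a)/(2\sqrt\sigma)$ and $q:=(\sigma-a)/(2\sqrt\sigma)$ satisfy
\[
\sigma=(p+q)^2,\qquad a=p^2-q^2,\qquad\omega(a,\sigma)=2(p^2+q^2).
\]
Define $p',q'$ in the same way, and let $P:=\sqrt{(p^2+p'^2)/2}$, $Q:=\sqrt{(q^2+q'^2)/2}$ and $\tau:=(P+Q)^2$. Then $\bar a:=(a+a')/2$ equals $P^2-Q^2$, and $\tau+\bar a^2/\tau=2(P^2+Q^2)$ is the right side of the claim.

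It remains to show that $\tau$ is admissible in the minimum defining the left side, that is, $\tau^2\ge\sigma\sigma'+\bar a^2-aa'$. We have $(p+q)(p'+q')\le(\frac{p+p'}2+\frac{q+q'}2)^2\le(P+Q)^2$, and $pq'+p'q\le2PQ$ by Cauchy-Schwarz. Hence
\[
\sigma\sigma'-aa'=2(p+q)(p'+q')(pq'+p'q)\le4PQ(P+Q)^2=\tau^2-\bar a^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:progress}
If iteration $t$ produces $g_t\ne0$, then $\Phi_{t+1}\ge\Phi_t+0.127$.
\end{lemma}
\begin{proof}
Write $(m,\Sigma):=(m_t,\Sigma_t)$ and $g:=g_t$. Take any $(m',\Sigma')\in\mathcal E_{t+1}\subseteq\mathcal E_t$ and put $\Phi':=\Phi(m',\Sigma')$. We must show $\Phi'\ge\Phi_t+0.127$. By simultaneous diagonalization, $\Sigma=AA^\top$ and $\Sigma'=AR^2A^\top$ with $A$ invertible and $R=\diag(r_1,\dots,r_n)\succ0$. In each of two cases we construct a third ellipsoid in $\mathcal E_t$.

\emph{Case 1: $\min_ir_i\le0.55$.} Let $m'':=\frac78m+\frac18m'$ and $\Sigma'':=A(\frac78I+\frac18R)^2A^\top$. The triangle inequality gives $\|y\|_{\Sigma''}\le\frac78\|y\|_\Sigma+\frac18\|y\|_{\Sigma'}$ for every $y$. Taking $y=g_j$ shows that $(m'',\Sigma'')\in\mathcal E_t$. Taking for $y$ the coordinate vectors, and using the convexity and monotonicity of $\omega$, we obtain
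\[
\Phi_t\le\Phi(m'',\Sigma'')\le\frac78(\Phi_t+10^{-3})+\frac18\Phi'-\frac18\sum_i\chi(r_i),\qquad\chi(r):=8\log\frac{7+r}8-\log r .
\]
The function $\chi$ is nonnegative, it decreases on $(0,1]$, and $\chi(0.55)>0.134$. Thus $\Phi'\ge\Phi_t+0.134-0.007$.

\emph{Case 2: $\min_ir_i>0.55$.} Let
\[
\delta:=\frac{m'-m}2,\qquad G:=ARA^\top,\qquad m'':=m+\delta,\qquad\Sigma'':=G+\delta\delta^\top .
\]
Cauchy-Schwarz gives $y^\top Gy\le\|y\|_\Sigma\|y\|_{\Sigma'}$, and so
\begin{equation}\label{eq:width}
\|y\|^2_{\Sigma''}\le\|y\|_\Sigma\|y\|_{\Sigma'}+(y^\top\delta)^2\qquad\text{for all }y .
\end{equation}
For $j<t$ put $a:=g_j^\top(m-m_j)\ge\|g_j\|_\Sigma$ and $a':=g_j^\top(m'-m_j)\ge\|g_j\|_{\Sigma'}$. By \eqref{eq:width}, $\|g_j\|_{\Sigma''}^2\le aa'+(\frac{a'-a}2)^2=(\frac{a+a'}2)^2$. Hence $(m'',\Sigma'')\in\mathcal E_t$.

By \eqref{eq:width} for the coordinate vectors and Lemma~\ref{lem:scalar}, each $\omega$-term of $\Phi(m'',\Sigma'')$ is at most the average of the corresponding terms for the other two ellipsoids. Moreover, $\det\Sigma''=\sqrt{\det\Sigma\det\Sigma'}\,(1+\delta^\top G^{-1}\delta)$. Consequently
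\[
\Phi_t\le\frac12(\Phi_t+10^{-3})+\frac12\Phi'-\frac12\log(1+\delta^\top G^{-1}\delta).
\]
The new cut gives $g^\top\delta\ge\frac12\|g\|_{\Sigma'}$, so
\[
\delta^\top G^{-1}\delta\ge\frac{(g^\top\delta)^2}{g^\top Gg}\ge\frac{\|g\|_{\Sigma'}}{4\|g\|_\Sigma}\ge\frac{0.55}4 .
\]
Since $\log1.1375>0.128$, we get $\Phi'\ge\Phi_t+0.128-0.001$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $g_t=0$, then $\ell_t\equiv0$ and $v_t$ is $\eps$-optimal by Lemma~\ref{lem:cut}. Otherwise let $T$ be the number of cuts generated, which is positive because $\Phi_1=0$. We have $\Phi_{T+1}>\Lambda$: either the loop was left for this reason, or $T=\lceil8\Lambda\rceil$ and Lemma~\ref{lem:progress} gives $\Phi_{T+1}\ge0.127\,T>\Lambda$.

If some $c\in\widehat\U$ satisfied $\ell_t(c)\ge0$ for all $t\le T$, then $(c,\gamma^2I)$ would belong to $\mathcal E_{T+1}$, which would imply $\Phi_{T+1}\le\Lambda$. Hence $\max_{c\in\widehat\U}\min_t\ell_t(c)<0$, and the weights $\alpha$ exist by the minimax theorem. Averaging Lemma~\ref{lem:cut} with these weights gives $c^\top x\le f^*+\eps$ for all $c\in\U\subseteq\widehat\U$.
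\end{proof}

We now evaluate the bound. Part (i) shows that it is never worse than \eqref{eq:BK}.

\begin{corollary}\label{cor:explicit}
\begin{enumerate}[(i)]
\item If $c^0$ is the circumcenter of $\U$, then
\[
8\Lambda\le8n\log\Big(1+\frac{D^2M^2}{2n\eps^2}\Big)\le\frac{4D^2M^2}{\eps^2}.
\]
For arbitrary $c^0\in\U$ the same holds with $2M^2$ in place of $M^2$.
\item If $\U$ is an ellipsoid with center $c^0$ and semi-axes $a_1,\dots,a_n$, then in its principal coordinates
\[
\Lambda\le\max\Big\{\sum_i\log\big(1+\xi_iD^2a_i^2/\eps^2\big):\ \xi\ge0,\ \sum_i\xi_i\le1\Big\}.
\]
\item If $\U$ is the budgeted set \eqref{eq:budget}, then
\[
\Lambda\le\max\Big\{\sum_i\log\big(1+\xi_ih(Dd_i/\eps)\big):\ \xi\in[0,1]^n,\ \sum_i\xi_i\le\Gamma\Big\}\le\frac{2\Gamma D\|d\|_\infty}\eps .
\]
If moreover $d_i\le i^{-\beta}$ for some $\beta\ge0$, then $\Lambda\le(1+\beta)\big\lceil(2\Gamma D/\eps)^{1/(1+\beta)}\big\rceil$.
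\end{enumerate}
\end{corollary}
\begin{proof}
In (i), Jung's theorem and $h(t)\le t^2$ give $\sum_iz_i\le M^2/(2\gamma^2)$ on $Z$; for arbitrary $c^0$ the bound is $M^2/\gamma^2$. The claim follows from the concavity of the logarithm. In (ii), every $z\in Z$ satisfies $z_i\le\xi_ia_i^2/\gamma^2$ for a feasible $\xi$. In (iii), convexity gives $h(\xi_it)\le\xi_ih(t)$, so every $z\in Z$ satisfies $z_i\le\xi_ih(d_i/\gamma)\le2\xi_id_i/\gamma$ for a feasible $\xi$.

For the last claim, let $K$ be the rounded quantity in the statement. Then
\[
\log(1+2\xi_ii^{-\beta}/\gamma)\le\beta\max\{0,\log(K/i)\}+2\xi_iK^{-\beta}/\gamma .
\]
The sum over $i$ is at most $\beta\log(K^K/K!)+K\le(1+\beta)K$.
\end{proof}

The next statement improves the bound $4nM^2/\eps^2$ of \cite[Corollary 3]{BK}.

\begin{corollary}
Let $\mathcal Z\subseteq\{0,1\}^n$ and $k\ge n+1$. The min-max-min problem $\min_{x^1,\dots,x^k\in\mathcal Z}\max_{c\in\U}\min_ic^\top x^i$ can be solved to accuracy $\eps$ with $1+\lceil8n\log(1+M^2/(2\eps^2))\rceil$ linear minimizations over $\mathcal Z$. Under budgeted uncertainty, $1+\lceil16\sqrt n\,\Gamma\|d\|_\infty/\eps\rceil$ also suffice.
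\end{corollary}
\begin{proof}
For $k\ge n+1$ the optimal value equals $f^*$ for $\X=\conv(\mathcal Z)$ \cite{buchheim}. Obtain $x_0$ with one call and apply Theorem~\ref{thm:main} with $D=\sqrt n$. By Carath\'eodory's theorem, the output $x$ is a convex combination of at most $n+1$ of the $v_t$. These points have objective value at most $f(x)$.
\end{proof}

\subsection{Weights and Subproblems}
The proof of Theorem~\ref{thm:main} uses $w$ and $\Lambda$ only through the inequality $\Phi(c,\gamma^2I)\le\Lambda$ on $\U$. Any positive weights and any number with this property can be used instead. The choice $w_i=1$ needs only an upper bound on $\sum_ih(u_i)$ over $V$. We may also replace $Z$ by a compact convex set that contains a coordinatewise upper bound for each point of $Z$. For ellipsoids and budgeted sets, the weights are then obtained from the concave maximization problems in Corollary~\ref{cor:explicit}, which have a single knapsack constraint.

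Once $w$ is fixed, the remaining subproblems involve neither $\X$ nor $\U$. With $\Sigma=B^2$ for a symmetric $B\succ0$, we have $\|g\|_\Sigma=\|Bg\|$. Minimizing $\Phi$ over $\mathcal E_t$ is then a convex log-determinant program in $(m,B)$ with $O(n+t)$ second-order cone constraints, and it has to be solved only to constant accuracy. The vector $\alpha$ solves a bilinear saddle-point problem over a simplex and the explicit set $\widehat\U$.

\subsection{The Sharp Constant in the Diameter Bound}
If the shape of $\U$ is ignored, the leading constant of \eqref{eq:BK} can be reduced by a factor of exactly $16$, with iterations as cheap as those of \cite{BK}. The upper bound applies optimistic online learning \cite{RS}, with the running mean as the prediction. The lower bound adapts the simplex example of \cite{lan}.

\begin{proposition}\label{prop:constant}
Let $Q:=D^2M^2/(4\eps^2)$. Given the circumcenter of $\U$, Problem \eqref{eq:RO} can be solved to accuracy $\eps$ with $T=\lceil Q+\log(1+Q)\rceil+3$ LMO calls and projections. A deterministic algorithm that succeeds on all instances in all dimensions needs at least $Q-1$ LMO calls in the worst case.
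\end{proposition}
\begin{proof}
Let $c^0$ be the circumcenter, $T':=T+1+\log T$ and $\nu:=M/(D\sqrt{T'})$. The function $F(y):=\max_{c\in\U}\{c^\top y-\|c-c^0\|^2/(2\nu)\}$ is convex, satisfies $F(0)=0$, and has the $\nu$-Lipschitz gradient $\Pi_\U(c^0+\nu y)$. Starting from $v_0:=x_0$ and $S_0:=0$, set
\[
\hat x_t:=\frac1t\sum_{j=0}^{t-1}v_j,\qquad c_t:=\nabla F(S_{t-1}+\hat x_t),\qquad v_t\in\argmin_{v\in\X}c_t^\top v,\qquad S_t:=S_{t-1}+v_t .
\]
Smoothness and convexity at $S_{t-1}+\hat x_t$ give $F(S_t)-F(S_{t-1})\le c_t^\top v_t+\frac\nu2\|v_t-\hat x_t\|^2$, where $c_t^\top v_t\le f^*$. The update formula for the sample variance gives, for every $t$,
\[
\sum_{j=1}^t\frac j{j+1}\|v_j-\hat x_j\|^2=\frac1{t+1}\sum_{0\le i<j\le t}\|v_i-v_j\|^2\le\frac{tD^2}2 .
\]
Summation by parts with the decreasing weights $1+1/j$ yields $\sum_{t=1}^T\|v_t-\hat x_t\|^2\le D^2T'/2$. By Jung's theorem, $F(S_T)\ge Tf(S_T/T)-M^2/(4\nu)$. Therefore
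\[
f(S_T/T)-f^*\le\frac1T\Big(\frac{M^2}{4\nu}+\frac{\nu D^2T'}4\Big)=\frac{DM\sqrt{T'}}{2T}.
\]
Since $T\le4(1+Q)$, we have $T\ge Q+1+\log T$ and thus $T^2\ge QT'$. So the gap is at most $\eps$.

For the lower bound, take $\U=\{c\ge0:\|c\|\le M/\sqrt2\}$ and let $\X$ be the standard simplex scaled by $D/\sqrt2$. Let $x_0$ be a vertex, and let the LMO return the minimizing vertex of smallest index. After $T$ calls the algorithm has seen at most $T+1$ vertices. Their convex hull is a feasible region that produces the same answers, so it must contain the output $x$. Hence $f(x)\ge DM/(2\sqrt{T+1})$, whereas $f^*=DM/(2\sqrt n)$. Letting $n\to\infty$ gives $T+1\ge Q$.
\end{proof}

In this example $M_{\max}:=\max_{c\in\U}\|c\|$ equals $M/\sqrt2$. It follows that the constant in the estimate $DM_{\max}/(2\sqrt T)$ of \cite[Proposition 4]{BK} cannot hold as printed.

\section{Optimality for a Fixed Uncertainty Set}
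We now fix $\U$, $D$ and $\eps$. We consider randomized algorithms that know these data and a point $x_0\in\X$, and that may call the LMO with any $c\in\R^n$. Let $T^*$ be the least $T$ such that some algorithm making at most $T$ calls returns an $\eps$-optimal point of $\X$ with probability at least $2/3$, for every $\X$ of diameter at most $D$, every $x_0$ and every LMO for $\X$.

We call $\U$ \emph{down-monotone} if, for each $c\in\U$, it contains the axis-parallel box with opposite corners $c^0$ and $c$. Every set \eqref{eq:separable} has this property.

\begin{theorem}\label{thm:opt}
\begin{enumerate}[(a)]
\item For every compact convex $\U$, we have $\Lambda\le CH\log(2+H)$.
\item If $\U$ has the form \eqref{eq:separable}, then $\Lambda\le13H+4s$.
\item If $\U$ is down-monotone, then $H\le C(T^*+1)+\log(1+DM/\eps)$.
\end{enumerate}
\end{theorem}

For down-monotone sets, $H$ measures the hardest box inside $\U$. Comparing a set with its hardest box is an idea from statistical estimation \cite{DLM}, and the random averaging in (a) is in the style of Nikishin's factorization theorem \cite{nikishin}. Part (c) adapts to the LMO model the nested one-dimensional functions of \cite{NY,BGP}; a related disclosure argument appears in \cite{OG}.

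In (a) and (b) we write $z_i^*=\E h(u_i)$ for a finitely supported random vector $u\in V$. We repeatedly use $\min\{1,t^2\}\le\frac32\psi(t)$.

\begin{proof}[Proof of (a)]
Let $u^1,\dots,u^N\in V$ and $\mu_i:=\max_j|u_i^j|/N$. For independent uniform $\xi_j\in\{0,1\}$, the vector $\frac1N\sum_j\xi_ju^j$ lies in $V$, because $V$ is convex and contains $0$. Flipping a suitable $\xi_j$ changes its $i$-th coordinate by $\mu_i$. So this coordinate has absolute value at least $\mu_i/2$ with probability at least $1/2$. As $\psi(2t)\le4\psi(t)$, we obtain
\begin{equation}\label{eq:average}
\sum_i\psi(\mu_i)\le8H,\qquad\text{and hence}\qquad|\{i:\mu_i\ge1\}|\le12H .
\end{equation}

Now let $N:=\lfloor12H\rfloor+1$, $b_i:=\max_{y\in V}|y_i|$ and $J:=\{i:b_i\ge N\}$. If $J$ had $N$ or more elements, vectors attaining $N$ of these maxima would contradict \eqref{eq:average}. So $|J|\le N-1\le12H$. Apply \eqref{eq:average} to vectors attaining $b_i$ for $i\in J$, padded with zero vectors. This gives
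\[
\sum_{i\in J}\log(1+z_i^*)\le\sum_{i\in J}\big(\psi(b_i/N)+2\log N\big)\le8H+24H\log N .
\]

For $i\notin J$ and integers $0\le l\le\log_2N$, put $p_{il}:=2^l\,\mathbb P(|u_i|\ge2^l)$ and $P_i:=\sum_l\min\{1,p_{il}\}$. Among $2^l$ independent copies of $u$, some copy has $|u_i|\ge2^l$ with probability at least $1-e^{-p_{il}}\ge\frac12\min\{1,p_{il}\}$. Applying \eqref{eq:average} to these copies and summing over $l$ gives
\[
\sum_{i\notin J}P_i\le24H(1+\log_2N).
\]
We have $p_{i0}\le1$ and $p_{i,l+1}\le2p_{il}$. Thus, if $p_{il}>1$, at least $\log_2p_{il}$ of the terms of $P_i$ equal $1$. It follows that $p_{il}\le2^{P_i}\min\{1,p_{il}\}$ for all $l$. Since $z_i^*\le\E\min\{1,u_i^2\}+4\sum_lp_{il}$, we get
\[
\log(1+z_i^*)\le\E\min\{1,u_i^2\}+\log\big(1+4P_i2^{P_i}\big)\le\tfrac32\,\E\psi(u_i)+5P_i .
\]
Summing over $i\notin J$ completes the proof.
\end{proof}

\begin{proof}[Proof of (b)]
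Rescale the arguments of the $\varphi_{ji}$ so that they describe $V$. After reflecting coordinates, we may assume $z_i^*\le2\,\E h(y_i)$, where $y_i:=\max\{u_i,0\}$. Then $y\in V$ and $\Lambda\le2\sum_i\log(1+\E h(y_i))$.

Let $a:=\E y\in V$. If $a_i\ge1$, then $\E h(y_i)\le2a_i\le2h(a_i)$. These indices contribute at most $2H$ to the last sum. For the other indices,
\[
\E h(y_i)\le\tfrac32\,\E\psi(y_i)+2q_i,\qquad q_i:=\E\big[y_i\mathbf 1_{y_i>1}\big]\le1 .
\]
Let $I$ be the set of those among them with $q_i>0$. Convexity gives $\varphi_{ji}(t)\ge t\varphi_{ji}(1)$ for $t\ge1$, so $\sum_{i\in I}q_i\varphi_{ji}(1)\le1$ for every $j$. Thus $q$ is feasible for the linear program that maximizes the sum of the coordinates over $[0,1]^I$ under these $s$ inequalities. An optimal vertex has at most $s$ fractional entries. Rounding it down gives a $0/1$ vector in $V$, which has at most $\frac32H$ ones. Hence $\sum_{i\in I}q_i\le\frac32H+s$, and $\Lambda\le2(2H+\frac32H+3H+2s)$.
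\end{proof}

\begin{proof}[Proof of (c)]
\emph{Step 1: a box with long sides.} Let $u\in V$ attain $H$. Each index with $|u_i|\ge160$ forms a group of its own. Pack the other indices greedily into groups with $160^2\le\sum u_i^2<2\cdot160^2$, discarding a remainder with $\sum u_i^2<160^2$. Write the restriction of $u$ to group $j$ as $b_je_j$, where $b_j\ge160$ and the $e_j$ are orthonormal. With $\bar c:=c^0+\gamma u/2$, down-monotonicity gives
\begin{equation}\label{eq:box}
\bar c+\gamma\sum_jt_je_j\in\U\qquad\text{whenever }|t_j|\le b_j/2\text{ for all }j .
\end{equation}
If there is no group, then $H\le C$ and we are done. Otherwise, number the groups from $0$ so that $j=0$ maximizes $|e_j^\top\bar c|+\gamma b_j/2$, and call the maximum $\rho$. Changing the sign of $e_0$ preserves \eqref{eq:box}, so assume $e_0^\top\bar c\ge0$.

For $j\ge1$ put $L_j:=\lfloor\log_8(b_j/20)\rfloor\ge1$, and let $L:=\sum_{j\ge1}L_j$. Group $j\ge1$ contributes at most $CL_j$ to $H$. Group $0$ and the remainder contribute at most $C+\log(1+DM/\eps)$. It therefore suffices to prove $T^*\ge L/6$, and we may assume $L\ge1$.

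\emph{Step 2: two feasible regions.} Define the linear forms
\[
\lambda(c):=\frac{e_0^\top c}\rho,\qquad y_j(c):=\frac{e_j^\top c-\lambda(c)\,e_j^\top\bar c}{20\gamma\,2^{L_j}}\quad(j\ge1).
\]
Draw independent uniform signs $\zeta_{j,l}$ for $0\le l<L_j$. For $0\le l\le L_j$ put
\[
r_l:=\frac{4^l-1}3,\qquad\theta_{j,l}:=\sum_{i=l}^{L_j-1}\zeta_{j,i}4^i,\qquad p^\pm_{j,l}:=2^l\big(\pm(y_j-\theta_{j,l}\lambda)-r_l\lambda\big),
\]
and let $p_\circ:=\lambda/2$. Since $|\theta_{j,l}|+r_l\le r_{L_j}$ and $\rho\ge\max\{|e_j^\top\bar c|,\,10\gamma8^{L_j}\}$, each of these forms has norm at most $\frac{\sqrt2}{20\gamma}+\frac1{30\gamma}\le\frac1{8\gamma}$. Identifying linear forms with vectors, define
\[
\X_0:=\conv\big\{4\eps(p_\circ-p^\pm_{j,l})\big\}_{j,l,\pm},\qquad\X_1:=\conv(\X_0\cup\{0\}).
\]
Both sets have diameter at most $\eps/\gamma=D$.

As $20\cdot2^{L_j}|\theta_{j,0}|\le b_j/3$, by \eqref{eq:box} there is $c^*\in\U$ with $\lambda(c^*)=1$ and $y_j(c^*)=\theta_{j,0}$ for all $j\ge1$. All $p_{j,l}^\pm(c^*)$ are nonpositive, because $|\theta_{j,0}-\theta_{j,l}|\le r_l$. So $f\ge2\eps$ on $\X_0$, while $f(0)=0$. Hence no output is correct for both regions. The two runs of a successful algorithm, with the same random seed, must therefore differ with probability at least $1/3$.

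The LMO returns the point associated with a form of largest value at the query, where $p_\circ$ corresponds to the point $0$ and is available only for $\X_1$. Ties are broken by a fixed order: first the forms $p^\pm_{j,L_j}$, then the other $p^\pm_{j,l}$ by increasing $j$, and $p_\circ$ last. The forms $p^\pm_{j,L_j}$ do not depend on the signs. We let $x_0$ be the point associated with one of them.

\emph{Step 3: each call reveals few signs.} Consider a query $c$. If $\lambda(c)\le0$, then
\[
p^\pm_{j,l}(c)\le2^{L_j}\big(|y_j(c)|+r_{L_j}|\lambda(c)|\big)=\max_\pm p^\pm_{j,L_j}(c)
\]
and $p_\circ(c)\le0$. The answer then depends neither on the signs nor on the region. Otherwise, scale $c$ so that $\lambda(c)=1$.

In the analysis, the signs of each group are disclosed in order of decreasing $l$. Call a form \emph{known} if all signs on which it depends have been disclosed. If $\zeta_{j,l}$ is the next undisclosed sign of group $j$, set
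\[
W_j:=2^l\big(|y_j(c)-\theta_{j,l+1}|+4^l-r_l\big)\ge1 .
\]
Then $\max_\pm p^\pm_{j,l}(c)\le W_j$, with equality if
\begin{equation}\label{eq:stop}
\zeta_{j,l}\,\big(y_j(c)-\theta_{j,l+1}\big)\le0 .
\end{equation}
For $l'<l$ we have $p^\pm_{j,l'}(c)\le2^{l-1}(|y_j(c)-\theta_{j,l+1}|+4^l+r_l)<W_j$, because $3r_l<4^l$.

To process the query, choose the smallest $j$ maximizing $W_j$ among the groups with undisclosed signs, and disclose its next sign. Repeat this, with updated values $W_j$, until \eqref{eq:stop} holds or no signs remain. If \eqref{eq:stop} holds, a newly known form has value $W_j>p_\circ(c)$. Every unknown form has a smaller value, or has the same value and comes later in the order. So the answer is determined by the disclosed signs and is the same for $\X_0$ and $\X_1$.

Now run an algorithm with at most $T$ calls on $\X_0$. All answers are determined by the disclosed signs, so the other signs remain independent and uniform. Each disclosure thus satisfies \eqref{eq:stop} with conditional probability at least $1/2$, and the expected total number of disclosures is at most $2T$. The run on $\X_1$ can differ only if all $L$ signs are disclosed. By Markov's inequality this has probability at most $2T/L$. Together with Step 2, we get $T^*\ge L/6$.
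\end{proof}

Combining Theorems~\ref{thm:main} and~\ref{thm:opt} determines the complexity of each separable set.

\begin{corollary}
For every set $\U$ of the form \eqref{eq:separable} and all $D,\eps>0$,
\[
T^*\le\lceil8\Lambda\rceil\le C\big(T^*+s+\log(2+DM/\eps)\big).
\]
With $s=1$, this applies to every budgeted set and, in principal coordinates, to every ellipsoid.
\end{corollary}

The additive logarithm is the contribution of a single coordinate to $H$. It cannot be dropped, since for $n=1$ two calls determine $\X$ at any accuracy.

\section{Conclusion}
A penalized inscribed-ellipsoid method solves \eqref{eq:RO} with $\lceil8\Lambda\rceil$ oracle calls. This improves the diameter bound of \cite{BK} and is essentially optimal for each budgeted, ellipsoidal or separable uncertainty set with a fixed number of constraints.

Two questions remain open. For general down-monotone sets, our upper and lower bounds can differ by a factor $\log(2+H)$, and we do not know whether $\Lambda$, $H$ or an intermediate quantity gives the true order. We have also not tested the method numerically, and we do not know whether the log-determinant programs can be replaced by low-rank updates without increasing the number of calls.

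\end{document}
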